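# Necessary and Sufficient Identifiability Conditions for Integrative Decomposition of Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linked component models describe several datasets on the same samples through shared, partially-shared and individual components. In the SLIDE model of Gaynanova and Li all scores are orthogonal, and a decomposition exists for every signal. Its uniqueness has been established only among decompositions with linearly independent loadings in each view, which a signal need not possess. We give a weaker independence condition that exactly one decomposition of every signal satisfies. We then determine, for any number of views and samples, exactly when the decomposition is unique with no side condition. The projections onto the views must commute, and the zeros of the structure matrix must form no cycle through $m\ge3$ views whose joint orthogonal complement has dimension at least $m-2$. Finally, once the sample size reaches a sharp threshold, the globally shared component is unique if and only if the projections satisfy one identity along a spanning tree of the views.

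## 1 Introduction

When several types of measurements are taken on the same subjects, a basic question is which patterns of variation belong to which data sources. Linked component models answer it by factorizing the signal. JIVE (Lock et al., 2013; Feng et al., 2018) separates joint from individual variation. SLIDE (Gaynanova and Li, 2017) allows a component to be present in any subset of the views and keeps all scores orthogonal. Such components can be interpreted only to the extent that the signal determines them.

Theorem 1 of Gaynanova and Li (2017) shows that every signal has a SLIDE decomposition. It gives uniqueness when the non-zero loading vectors of each view are linearly independent, and their Appendix A analyzes the case of two views in full. Li et al. (2026) prove a population version under the same rank condition. Yi et al. (2023) exhibit a three-view signal with two different SLIDE structures. Their model, like that of Prothero et al. (2024), responds by dropping orthogonality between some of the scores. Choi and Jung (2022) construct partially-joint subspaces sequentially, with sufficient conditions for the order to be irrelevant. To our knowledge, no characterization of the signals with a unique SLIDE decomposition is available for three or more views.

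One difficulty is that existence and uniqueness have been proved for different classes of decompositions. Our first contribution is an intermediate class in which both hold for every signal.

A second difficulty is that the known uniqueness argument compares two decompositions that both satisfy the rank condition. Other decompositions may still exist. We show that even mutually orthogonal views can have a SLIDE decomposition with a globally shared component. Our second and main contribution is a necessary and sufficient condition for uniqueness among all SLIDE decompositions. Our third contribution is a criterion for the more widely shared components to be unique when the whole decomposition is not.

The proofs reduce identifiability to the problem of completing orthonormal systems inside a union of subspaces. Two of our lemmas are versions of known results, on sparse positive semidefinite matrices (Agler et al., 1988; Blekherman et al., 2017) and on subspace arrangements (Eisenbud et al., 2006). We identify them where they appear and prove the forms we need.

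### 1.1 Notation

Let $[d]=\{1,\dots,d\}$. We write $\operatorname{col}(M)$ for the column space of a matrix, $\|M\|_2$ for its spectral norm, and $P_H$ for the orthogonal projection onto a subspace $H$. The symbols $\oplus$ and $\ominus$ denote orthogonal sum and relative orthogonal complement.

For signals $Z_i\in\mathbb R^{n\times p_i}$, let $C_i=\operatorname{col}(Z_i)$, $K_i=C_i^\perp$, $P_i=P_{C_i}$ and $P_{ij}=P_{C_i+C_j}$. For non-empty $R\subseteq[d]$, the matrix $Z_R$ concatenates the $Z_i$ with $i\in R$, and $J_R=\bigcap_{i\in R}C_i$. A *hole* of a graph is a chordless cycle of length at least four. Cliques may be empty.

### 1.2 Paper Organization

Section 2 recalls the model and states the results on the full decomposition. Section 3 treats shared components, and Section 4 discusses what remains open. Appendix A develops the completion problem, and Appendix B proves the main results.

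## 2 The SLIDE Model

Let $X_i=Z_i+E_i$, $i\in[d]$, be datasets on $n$ matched samples, with concatenated signal $Z=[Z_1\dots Z_d]$. Consider a factorization

$$Z=UV^\top,\qquad U^\top U=I_r,\qquad V=[V_1^\top\dots V_d^\top]^\top,\tag{1}$$

where $V$ has no zero columns. The structure matrix $S\in\{0,1\}^{d\times r}$ has $s_{ij}=1$ when column $j$ of $V_i$ is non-zero. It is considered up to the order of its columns. The *pattern* of column $j$ is $\{i:s_{ij}=1\}$. Let $U_B$, $V_B$ and $V_{i,B}$ collect the columns of $U$, $V$ and $V_i$ with pattern $B$.

**Definition 1.** *Factorization (1) is a SLIDE decomposition if $V_{i,B}$ has linearly independent columns whenever $i\in B$. It is*

1. *view-wise independent if, for each $i$, all non-zero columns of $V_i$ are linearly independent;*
2. *nested if, for each $i$ and each $A\subseteq[i-1]$, the non-zero columns of $V_i$ whose patterns $B$ satisfy $B\cap[i-1]=A$ are linearly independent.*

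Put $H_B=\operatorname{col}(U_B)$ for $B\neq\emptyset$ and $H_\emptyset=\operatorname{col}(U)^\perp$. Since $V_i=Z_i^\top U$, a SLIDE decomposition satisfies

$$\mathbb R^n=\bigoplus_{B\subseteq[d]}H_B,\qquad H_B\subseteq K_i\ \ (i\notin B),\qquad H_B\cap K_i=\{0\}\ \ (i\in B).\tag{2}$$

Conversely, given (2), orthonormal bases of the $H_B$ with $B\ne\emptyset$ form a matrix $U$ with $Z=UU^\top Z$, and $V=Z^\top U$ gives a SLIDE decomposition.

The component $U_BV_B^\top=P_{H_B}Z$ and its column space $H_B$ determine each other. We regard two decompositions as the same if they have the same components. If the columns of each $V_B$ are orthogonal with distinct norms, the singular value decompositions of the components then determine $U$ and $V$ up to the signs and order of columns.

### 2.1 Connections to the Existing Identifiability Result

In these terms, Gaynanova and Li (2017) prove that a SLIDE decomposition exists and that at most one is view-wise independent. The following example shows that a view-wise independent decomposition need not be the only one.

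Let $e_0,e_1,e_2,e_3$ be orthonormal, and let $Z_i=e_iv_i^\top$ with $v_i\neq0$ for $i=1,2,3$. The scores $e_1,e_2,e_3$ give a view-wise independent decomposition with three individual components. However,

$$\frac{e_1+e_2+e_3}{\sqrt3},\qquad\frac{e_0+e_1-e_2}{\sqrt3},\qquad\frac{e_0+e_2-e_3}{\sqrt3},\qquad\frac{e_0+e_3-e_1}{\sqrt3}$$

are also orthonormal, and their patterns $\{1,2,3\}$, $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ are distinct. They give a SLIDE decomposition with a globally shared component and no individual component.

Requiring $r=\operatorname{rank}(Z)$ does not remove the problem. After adding a fourth view $Z_4=e_0v_4^\top$, the same scores give a decomposition with $r=\operatorname{rank}(Z)=4$ in which each component is shared by three mutually orthogonal views.

### 2.2 Model Existence and Identifiability

For $B\subseteq[d]$, let $H_B^*=\bigcap_{i\in B}C_i\cap\bigcap_{i\notin B}K_i$.

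**Theorem 1.** *Let $Z$ be any signal.*

1. *There is exactly one nested SLIDE decomposition of $Z$, and it has $r=\operatorname{rank}(Z)$.*
2. *A view-wise independent decomposition exists if and only if $P_1,\dots,P_d$ commute. It is then given by $H_B=H_B^*$, and its structure matrix, denoted $S^*$, has strictly fewer ones than that of any other SLIDE decomposition.*

**Remark 1.** View-wise independence implies nestedness, so part 1 contains both parts of Theorem 1 of Gaynanova and Li (2017). The nested decomposition can depend on the order of the views. When every $p_i=1$ it is the Gram–Schmidt factorization, which underlies the generalized lower triangular normalization of Frühwirth-Schnatter et al. (2023).

We now remove the side conditions. The obstruction in Section 2.1 is the smallest case of the following.

**Definition 2.** *A set $T\subseteq[d]$ of size $m\ge3$ is cyclic for a family of sets $(z_y)$ if it has an ordering $i_1,\dots,i_m$ such that each of the pairs $\{i_1,i_2\},\dots,\{i_{m-1},i_m\},\{i_m,i_1\}$ equals $z_y\cap T$ for some $y$. It is cyclic for $S$ if it is cyclic for the zero sets $z_y=\{i:s_{iy}=0\}$ of the columns of $S$.*

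For example, three views are cyclic exactly when their rows of $S$ contain the three columns of $I_3$.

**Theorem 2.** *For any $n$, $d$ and $Z$, the following are equivalent.*

*(a) All SLIDE decompositions of $Z$ have the same structure matrix.*

*(b) $Z$ has exactly one SLIDE decomposition.*

*(c) The projections $P_1,\dots,P_d$ commute, and every set $T$ that is cyclic for $S^*$ satisfies*

$$n-\operatorname{rank}(Z_T)\le|T|-3.\tag{3}$$

**Remark 2.** If the scores are required to lie in a given subspace containing $\operatorname{col}(Z)$, we may take that subspace as the ambient space. Thus Theorem 2 holds for centered signals and scores with $n-1$ in place of $n$. For decompositions with $r=\operatorname{rank}(Z)$, it holds with $\operatorname{rank}(Z)$ in place of $n$.

**Corollary 1.**

1. *If $n\ge\operatorname{rank}(Z)+d-2$, the decomposition is unique if and only if the $P_i$ commute and $S^*$ has no cyclic set.*
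2. *If $d=3$, it is unique if and only if the $P_i$ commute and either $n=\operatorname{rank}(Z)$ or $H^*_{\{i\}}=\{0\}$ for some $i$.*
3. *If $n>\operatorname{rank}(Z)$, a unique decomposition uses at most $\binom{d+1}2$ of the $2^d-1$ non-empty patterns. This bound is attained for every $d$.*

The absence of cyclic sets means that $\mathbf 1\mathbf 1^\top-S^*$ is totally balanced (Anstee and Farber, 1984). The corollary shows that view-wise independence often acts as a rule that selects the sparsest of several decompositions. Although (3) ranges over subsets of views, it needs no exhaustive search.

**Proposition 1.** *Given $S^*$ and $n$, whether (3) holds for all cyclic sets can be decided in time polynomial in $n$ and $d$.*

## 3 Identifiability of Shared Components

Often only the widely shared components are of interest. Call a family $\mathcal U$ of non-empty patterns *upward closed* if it contains all supersets of its members. Examples are $\{[d]\}$ and $\{B:|B|\ge k\}$. We say that $R\subseteq[d]$ satisfies the *tree identity* if some tree $\mathcal T$ with vertex set $R$ has

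$$\sum_{i\in R}P_i-\sum_{\{i,j\}\in\mathcal T}P_{ij}=P_{J_R}.\tag{4}$$

This has the form of the clique–separator formula for decomposable graphical models (Lauritzen, 1996).

**Theorem 3.** *Let $Z$ be any signal and let $\mathcal U$ be upward closed.*

1. *If every $R\in\mathcal U$ satisfies the tree identity, then every SLIDE decomposition has $H_B=H_B^*$ for all $B\in\mathcal U$.*
2. *Conversely, suppose that $n\ge\operatorname{rank}(Z)+d-2$ and that the components with patterns in $\mathcal U$ are the same in all SLIDE decompositions. Then every $R\in\mathcal U$ satisfies the tree identity. For each $d\geq3$ this can fail when $n=\operatorname{rank}(Z)+d-3$.*
3. *If (4) holds for some tree on $R$, it holds for every minimum spanning tree on $R$ with edge weights $\operatorname{rank}([Z_i\ Z_j])$.*

**Remark 3.** Take $\mathcal U=\{[d]\}$ and $n\ge\operatorname{rank}(Z)+d-2$. One spanning tree and one matrix comparison decide whether the globally shared component is unique. When it is, it equals the joint structure of JIVE.

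Commutativity is not needed for this. For orthonormal $e_0,\dots,e_3$, let $C_1=\operatorname{span}(e_0,e_1)$, $C_2=\operatorname{span}(e_0,e_2)$ and $C_3=\operatorname{span}(e_0,e_1,e_2+e_3)$. The tree with edges $\{1,2\}$ and $\{1,3\}$ satisfies (4), although $P_2P_3\ne P_3P_2$. Here the shared component is unique and $S$ is not.

## 4 Discussion

Theorem 2 identifies two sources of non-uniqueness and shows that there are no others. One is geometric: two views may meet at an oblique principal angle. The other is combinatorial and first appears with three views.

Theorem 3 does not decide the uniqueness of a component when a more widely shared one is non-unique. Nor does it decide when a single rank $\dim H_B$ is determined while $H_B$ is not. All our results concern the signal $Z$, and we make no claim about estimation from noisy data.

## A Completion of Orthonormal Systems

For non-empty $R\subseteq[d]$, let

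$$\mathcal K_R=\bigcup_{i\in R}K_i,\qquad L_R=\sum_{i\in R}K_i=J_R^\perp,\qquad O_R=\bigcap_{i\in R}K_i,$$

so that $\dim O_R=n-\operatorname{rank}(Z_R)$. We say that $R$ has the *completion property* if every orthonormal system in $\mathcal K_R$ extends, within $\mathcal K_R$, to an orthonormal basis of $L_R$.

A *decomposition for $R$* is a family $(H_A)_{A\subseteq R}$ satisfying (2) with $R$ in place of $[d]$. To *split* a subspace $H$ by view $i$ is to replace it by $H\cap K_i$ and $H\ominus(H\cap K_i)$, adding $i$ to the pattern of the second piece.

**Lemma 1.**

1. *For each decomposition $(H'_A)$ for $R$, there is a SLIDE decomposition of $Z$ with $H'_A=\bigoplus_{B:\,B\cap R=A}H_B$.*
2. *If $N$ is the orthogonal complement in $\mathbb R^n$ of a maximal orthonormal system in $\mathcal K_R$, then some decomposition for $R$ has $H'_R=N$.*

*Proof.* The last two conditions in (2) pass to subspaces. Hence splitting every space by a view $i\notin R$ gives a decomposition for $R\cup\{i\}$. Repeating this proves part 1.

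For part 2, maximality gives $N\cap K_i=\{0\}$ for $i\in R$. Give a vector $u$ the pattern $\{i\in R:u\notin K_i\}$. Among the orthonormal bases of $N^\perp$ contained in $\mathcal K_R$, choose one with the smallest sum of pattern sizes. For $A\subsetneq R$, let $H'_A$ be spanned by its vectors of pattern $A$. Then $H'_A\subseteq K_i$ for $i\in R\setminus A$.

Suppose that $H'_A\cap K_i$ contains a unit vector for some $i\in A$. Choose a new orthonormal basis of $H'_A$ containing that vector. All new patterns lie in $A$, and one is strictly smaller, which contradicts minimality. $\square$

**Lemma 2.** *Let $\mathcal U$ be upward closed. The spaces $H_B$, $B\in\mathcal U$, are the same in all SLIDE decompositions if and only if every $R\in\mathcal U$ has the completion property. In that case $H_B=H_B^*$ for $B\in\mathcal U$.*

*Proof.* **Necessity.** Let $i\in B\in\mathcal U$. Refining $K_i\oplus C_i$ by Lemma 1 gives a decomposition with $H_B\subseteq C_i$. So the common value of $H_B$ lies in $J_B$.

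If $R\in\mathcal U$ lacks the completion property, some maximal orthonormal system in $\mathcal K_R$ has orthogonal complement $N\supsetneq J_R$. Lemma 1 gives a decomposition with $\bigoplus_{B\supseteq R}H_B=N$. This is impossible, since each summand lies in $J_B\subseteq J_R$.

**Sufficiency.** Fix a decomposition and put $N_R=\bigoplus_{B\supseteq R}H_B$. We show that $N_R=J_R$ for $R\in\mathcal U$, by downward induction on $|R|$.

Orthonormal bases of the $H_B$ with $B\not\supseteq R$ form a system in $\mathcal K_R$ with orthogonal complement $N_R$. Hence $N_R\supseteq J_R$. If the inclusion is strict, the completion property gives $i\in R$ and $0\ne x\in N_R\cap K_i$. By induction, $H_B\subseteq J_B\subseteq C_i$ for $B\supsetneq R$, so $x$ is orthogonal to these spaces. Then $x\in H_R\cap K_i$, contradicting (2).

Thus $N_R=J_R$, and (2) gives $H_R\subseteq H_R^*$. Conversely, $H_R^*$ lies in $J_R=N_R$ and is orthogonal to $J_B\supseteq H_B$ for each $B\supsetneq R$. So $H^*_R\subseteq H_R$. $\square$

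An *isolated circuit* for $(K_i)_{i\in R}$ is a list $x_1,\dots,x_\ell\in\mathcal K_R$, $\ell\ge3$, with three properties: its sum is zero, any $\ell-1$ of its vectors are linearly independent, and its span $W$ satisfies $\dim(W\cap K_i)\le1$ for all $i\in R$. No two of the $x_j$ lie in the same $K_i$, so $\ell\le|R|$.

**Lemma 3.** *If there is an isolated circuit of length $\ell\le\dim O_R+2$, then $R$ lacks the completion property.*

*Proof.* A non-zero vector of $W\cap O_R$ would be parallel to both $x_1$ and $x_2$, so $W\cap O_R=\{0\}$. Adding a vector of $O_R$ does not affect membership in any $K_i$, $i\in R$. After projecting the circuit onto $O_R^\perp$, we may therefore assume that $W\perp O_R$.

The set $W\cap\mathcal K_R$ is a finite union of lines, each spanned by a non-zero vector $\sum_{j<\ell}a_jx_j$. Choose $t_1,\dots,t_{\ell-1}>0$ such that

$$\sum_{j<\ell}a_jt_j^{-2}\ne0\quad\text{for each of these lines}.\tag{5}$$

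This only requires $(t_j^{-2})$ to avoid finitely many hyperplanes. Rescale the $t_j$ by a common factor so that $Y=[t_1x_1\dots t_{\ell-1}x_{\ell-1}]$ has $\|Y\|_2=1$.

We use the standard dilation of a contraction to an isometry. The matrix $I-Y^\top Y$ is positive semidefinite of rank at most $\ell-2$, so it equals $Y_0^\top Y_0$ for some $Y_0$ with columns in $O_R$. Then $Q=Y+Y_0$ has orthonormal columns, and $Qc\in\mathcal K_R$ if and only if $Yc\in\mathcal K_R$. In particular, $\mathcal K_R$ contains the columns of $Q$. It also contains $Qc_0$ for $c_0=(1/t_j)_j$, because $Yc_0=-x_\ell$. If $0\neq Qc\in\mathcal K_R$, then $c=(a_j/t_j)_j$ for one of the lines above, and (5) gives $c^\top c_0\ne0$.

Suppose that $R$ has the completion property. Extend the columns of $Q$ to an orthonormal basis of $L_R$ in $\mathcal K_R$, and then replace those columns by the single vector $Qc_0/\|c_0\|_2$. The orthogonal complement of the new system in $L_R$ is $\{Qc:c^\top c_0=0\}$. It has dimension $\ell-2\geq1$ and contains no non-zero vector of $\mathcal K_R$, a contradiction. $\square$

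The next lemma is a subspace form of a rank bound for extreme sparse positive semidefinite matrices due to Blekherman et al. (2017). That bound extends the chordal case of Agler et al. (1988).

**Lemma 4.** *Let $F$ be a Euclidean space of dimension $k$, and let $\Gamma$ be a graph with no hole of length at most $k+2$. Let $W_i\subseteq F$ be subspaces, indexed by the vertices, with $W_i\perp W_j$ for distinct non-adjacent $i,j$. Then $F$ has an orthonormal basis in which, for every vector $f$, the set $\{i:f\not\perp W_i\}$ is a clique.*

*Proof.* We use induction on $k$. If $\{i:W_i\ne\{0\}\}$ is a clique, as it must be when $k\le1$, any basis works. Otherwise $k\geq2$, and there are distinct non-adjacent $v,v'$ with $W_v$ and $W_{v'}$ non-zero.

Let $\Gamma'$ be obtained by making the closed neighborhood $N[v]$ a clique. A hole of $\Gamma'$ with no new edge is a hole of $\Gamma$. A hole with a new edge $ab$ meets $N[v]$ only in $a$ and $b$, so inserting $v$ between them gives a hole of $\Gamma$ that is longer by one. Thus $\Gamma'$ has no hole of length at most $k+1$.

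Take $0\neq w\in W_v$ and project all $W_i$ onto $F'=F\cap w^\perp$. Of two distinct vertices that are non-adjacent in $\Gamma'$, one lies outside $N[v]$, and its space already lies in $F'$. So the two projected spaces are orthogonal, and the induction hypothesis applies to $F'$ and $\Gamma'$. Since $\{0\}\ne W_{v'}\subseteq F'$, it yields a unit vector $f\in F'$ for which $\{i:f\not\perp W_i\}$ is a clique of $\Gamma'$ containing $v'$. If this clique had a new edge $ab$, then $v,a,v',b$ would be a hole of $\Gamma$ of length $4\le k+2$. Hence it is a clique of $\Gamma$.

Now project the original $W_i$ onto $F\cap f^\perp$. Of two distinct non-adjacent vertices of $\Gamma$, one has its space orthogonal to $f$, so orthogonality is again preserved. The induction hypothesis for $\Gamma$ supplies the remaining basis vectors. $\square$

Consider subspaces $K_1,\dots,K_m$ with sum $L$, and a tree $\mathcal T$ on $[m]$. Number the vertices so that each $k\ge2$ has exactly one neighbor $\pi(k)<k$, and put $L_k=K_1+\dots+K_k$. Define

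$$\begin{aligned}\delta(\mathcal T)&=\sum_i\dim K_i-\sum_{\{i,j\}\in\mathcal T}\dim(K_i\cap K_j)-\dim L\\&=\sum_{k\ge2}\big[\dim(K_k\cap L_{k-1})-\dim(K_k\cap K_{\pi(k)})\big].\end{aligned}$$

Thus $\delta(\mathcal T)\ge0$, with equality if and only if

$$K_k\cap L_{k-1}=K_k\cap K_{\pi(k)}\quad\text{for all }k\geq2.\tag{6}$$

Over algebraically closed fields, the next lemma is the subspace case of the classification of small algebraic sets by Eisenbud et al. (2006). We prove it directly over $\mathbb R$.

**Lemma 5.** *If $K_1,\dots,K_m$ have no isolated circuit, then $\delta(\mathcal T)=0$ for some tree $\mathcal T$.*

*Proof.* We use induction on $\dim L$, the case $L=\{0\}$ being trivial. The hypothesis passes to the sections $(K_i\cap G)_i$ by any subspace $G$. Zero subspaces can be discarded and later attached as leaves, so assume there are none. Join $i$ and $j$ when $K_i\cap K_j\ne\{0\}$.

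**Case 1: the graph is connected.** Choose a hyperplane $G$ of $L$ containing none of the non-zero spaces $K_i\cap K_j$, including those with $i=j$. Each of these spaces loses one dimension on intersection with $G$. Modulo $\sum_i(K_i\cap G)$, every $K_i$ has a one-dimensional image, and adjacent spaces have the same image. By connectedness the quotient of $L$ has dimension one, so the sections span $G$.

Let $\mathcal T$ be a maximum spanning tree for the weights $w_{ij}=\dim(K_i\cap K_j)$, found by the greedy algorithm (Kruskal, 1956). Its edges have $w_{ij}\geq1$. The same run of the algorithm is valid for the weights $\max(w_{ij}-1,0)$ of the sections. So $\mathcal T$ minimizes $\delta$ for the sections, and that minimum is zero by induction. Passing to the sections changes $\delta(\mathcal T)$ by $-m+(m-1)+1=0$, which finishes this case.

**Case 2: the graph is disconnected.** Divide the subspaces into two non-empty groups whose unions $\mathcal K'$ and $\mathcal K''$ meet only in $0$. If their spans also meet only in $0$, apply the induction hypothesis to each group and join the two trees by any edge. We show that the other possibility produces an isolated circuit.

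A *relation* is a list of vectors in $\mathcal K'\cup\mathcal K''$ with sum zero. Its *imbalance* is the sum of its terms in $\mathcal K'$. If the two spans intersect non-trivially, some relation has non-zero imbalance. Take a shortest one, $x_1,\dots,x_\ell$, with span $W$. Its terms are non-zero, and $\ell\geq3$. We use the fact, from the reduced echelon form, that an $s$-dimensional subspace of $\mathbb R^\ell$ has a basis of vectors with at least $s-1$ zero coordinates each.

On $\mathcal A_0=\{a\in\mathbb R^\ell:\sum_ja_jx_j=0\}$, the imbalance of $(a_jx_j)_j$ is linear in $a$ and non-zero at $a=\mathbf 1$. If $\dim\mathcal A_0\ge2$, it would vanish on a basis by the minimality of $\ell$. So $\mathcal A_0=\mathbb R\mathbf 1$, and any $\ell-1$ of the $x_j$ are linearly independent.

Suppose that $\dim(W\cap K_i)\ge2$. Then $\mathcal A=\{a:\sum_ja_jx_j\in K_i\}$ has dimension at least three. For $a\in\mathcal A$, the terms $a_jx_j$ and the single term $-\sum_ja_jx_j\in K_i$ form a relation whose imbalance is linear in $a$. On a suitable basis of $\mathcal A$, these relations have at most $\ell-1$ non-zero terms and hence zero imbalance. This contradicts the non-zero imbalance at $\mathbf 1\in\mathcal A$. So $x_1,\dots,x_\ell$ is an isolated circuit. $\square$

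## B Technical Proofs

### B.1 Proof of Theorem 1

*Proof.* **Part 1.** Given a SLIDE decomposition and $A\subseteq[i]$, put $H_A^{(i)}=\bigoplus_{B:\,B\cap[i]=A}H_B$. Then $H^{(0)}_\emptyset=\mathbb R^n$. For $A\subseteq[i-1]$, we have $H_A^{(i-1)}=H_A^{(i)}\oplus H^{(i)}_{A\cup\{i\}}$ and $H_A^{(i)}\subseteq K_i$. Hence

$$H_A^{(i-1)}\cap K_i=H_A^{(i)}\oplus\big(H^{(i)}_{A\cup\{i\}}\cap K_i\big).$$

Nestedness says precisely that the last summand always vanishes. So a decomposition is nested if and only if it arises from $\mathbb R^n$ by splitting by views $1,\dots,d$ in turn. This procedure has a single outcome, which satisfies (2) as in Lemma 1. It gives $H_\emptyset=\bigcap_iK_i$, so $r=\operatorname{rank}(Z)$.

**Part 2.** Let $M_i=\bigoplus_{B\ni i}H_B$, whose dimension is the $i$th row sum of $S$. By (2), $M_i^\perp\subseteq K_i$, so $M_i=C_i\oplus(M_i\cap K_i)$. The row sum is therefore at least $\operatorname{rank}(Z_i)$. Equality holds if and only if $M_i\cap K_i=\{0\}$, that is, if and only if the non-zero columns of $V_i$ are linearly independent.

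If equality holds for all $i$, the projections $P_i=\sum_{B\ni i}P_{H_B}$ commute and $H_B\subseteq H^*_B$. The $H_B^*$ are mutually orthogonal, so $H_B=H_B^*$. Conversely, if the $P_i$ commute, their joint eigenspaces $H_B^*$ satisfy (2) with $M_i=C_i$. Every other decomposition then has some row sum strictly larger and none smaller. $\square$

### B.2 Proof of Theorem 2

*Proof.* **Equivalence of (a) and (b).** Clearly (b) implies (a). The nested decomposition with view $i$ placed first has $i$th row sum $\operatorname{rank}(Z_i)$. Under (a), all decompositions have these row sums for every $i$. By Section B.1, the $P_i$ commute and every decomposition equals $(H_B^*)$.

**(b) implies (c).** We have just shown that the $P_i$ commute. Let $T=\{i_1,\dots,i_m\}$ be cyclic for $S^*$, with indices taken modulo $m$. Let $e_j$ be the score of a column whose zero set meets $T$ in $\{i_{j-1},i_j\}$. The $e_j$ are orthonormal. Moreover, $e_j,e_{j+1}\in K_{i_j}$, while the other $e_l$ lie in $C_{i_j}$.

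The vectors $x_j=e_j-e_{j+1}$ sum to zero and span the $(m-1)$-dimensional space $W=\{\sum_ja_je_j:\sum_ja_j=0\}$. Also $W\cap K_{i_j}=\mathbb Rx_j$, so they form an isolated circuit. By Lemma 2, $T$ has the completion property. Lemma 3 gives $m>\dim O_T+2$, which is (3).

**(c) implies (b).** By Lemma 2, it suffices to prove the completion property for each non-empty $R$. Let $u_1,\dots,u_q$ be orthonormal, with $u_a\in K_{\iota(a)}$ and $\iota(a)\in R$. A *labelled basis* is an orthonormal basis $(f_y)$ of $L_R$ with non-empty labels $z_y\subseteq R$ such that

- (i) $f_y\in K_i$ for all $i\in z_y$;
- (ii) $f_y\perp u_a$ whenever $\iota(a)\notin z_y$;
- (iii) every set $T$ that is cyclic for $(z_y)$ satisfies $|\{y:T\subseteq z_y\}|\le|T|-3$.

One labelled basis is obtained from $L_R=\bigoplus_{B\not\supseteq R}H_B^*$ by giving the basis vectors of $H_B^*$ the label $R\setminus B$. Indeed, (i) and (ii) are immediate. A cyclic set $T$ for these labels is cyclic for $S^*$ and lies in exactly $\dim O_T$ labels, so (iii) follows from (3).

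Choose a labelled basis minimizing $\sum_y|z_y|$. Suppose first that all labels are singletons. Then $L_R$ is the orthogonal sum of the spaces $K_i'=\operatorname{span}\{f_y:z_y=\{i\}\}\subseteq K_i$, and $u_a\in K'_{\iota(a)}$ by (ii). Completing the system within each $K_i'$ finishes the proof.

Otherwise, let $z$ be a label of largest size, so $|z|\ge2$. Put $F=\operatorname{span}\{f_y:z_y=z\}$ and $k=\dim F\geq1$. We will shrink one label, contradicting minimality.

*Step 1: a graph on $z$.* Let $\mathcal F$ consist of the singletons of $z$ and the non-empty sets $z\cap z_y$ with $z_y\ne z$. These are proper subsets of $z$. Let $\Gamma$ join two elements of $z$ when a member of $\mathcal F$ contains both. By (iii), every cyclic subset of $z$ has at least $k+3$ elements.

The vertex set of a hole of $\Gamma$ is cyclic, because a member of $\mathcal F$ containing one of its edges contains no further vertex of the hole. So $\Gamma$ has no hole of length at most $k+2$.

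Moreover, every clique of $\Gamma$ lies in a member of $\mathcal F$. If not, take a minimal counterexample $D$. It has at least three elements, so choose a three-element subset $T$. For each $i\in T$, some label contains $D\setminus\{i\}$ and omits $i$. Then $T$ is cyclic, although $3<k+3$.

*Step 2: shrinking a label.* For $i\in z$, put $W_i=\operatorname{span}\{P_Fu_a:\iota(a)=i\}$. If $\iota(a),\iota(b)\in z$ are distinct and non-adjacent, the only label containing both is $z$. By (ii),

$$0=u_a^\top u_b=\sum_y(u_a^\top f_y)(u_b^\top f_y)=(P_Fu_a)^\top(P_Fu_b).$$

Lemma 4 and Step 1 now give a unit vector $f\in F$ and a set $z'\in\mathcal F$ with $f\perp W_i$ for all $i\in z\setminus z'$. Replace the basis of $F$ by an orthonormal basis containing $f$. Give $f$ the label $z'$ and the other new vectors the label $z$. Properties (i) and (ii) still hold.

*Step 3: property (iii) is preserved.* Shrinking a label does not increase the number of labels containing any set. So we need only consider a set $T=\{i_1,\dots,i_m\}$ that is cyclic for the new labels but not for the old ones. We may assume that $z'\cap T=\{i_m,i_1\}$, the other consecutive pairs being cut out by old labels.

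Since $|z'|\ge2$, the set $z'$ is the intersection of two old labels. One of them, say $z''$, omits $i_2$ and contains $i_1$ and $i_m$. Let $s\ge3$ be the smallest index after $2$ with $i_s\in z''$. Then $T'=\{i_1,\dots,i_s\}$ is cyclic for the old labels, with $z''$ supplying the pair $\{i_s,i_1\}$. The number of new labels containing $T$ is at most the number of old labels containing $T'$. That number is at most $|T'|-3\le|T|-3$.

We have obtained a labelled basis with smaller $\sum_y|z_y|$, a contradiction. $\square$

### B.3 Proof of Corollary 1

*Proof.* In part 1, $n-\operatorname{rank}(Z_T)\ge d-2>|T|-3$, so every cyclic set violates (3). In part 2, the only possible cyclic set is $\{1,2,3\}$. It is cyclic exactly when all three singleton patterns occur, and (3) then reads $n=\operatorname{rank}(Z)$.

In part 3, no triple can be cyclic. By Sauer (1972), a family of more than $1+d+\binom d2$ subsets of $[d]$ cuts out all eight subsets of some triple. Applying this to the patterns of $S^*$ together with $\emptyset$ gives the bound.

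For sharpness, take as zero sets the empty set and all intervals $\{a,\dots,b\}\ne[d]$, which gives $\binom{d+1}2$ columns. On an $m$-element set, intervals cut out only $m-1$ distinct pairs, so there is no cyclic set. This matrix is $S^*$ for the signal in which the columns of $Z_i$ are the coordinate vectors $e_j$ with $s_{ij}=1$. $\square$

### B.4 Proof of Proposition 1

*Proof.* Append zero columns to $S^*$ until it has $n$ columns, and let $N_i$ be the set of columns that vanish in row $i$. Then $|\bigcap_{i\in T}N_i|=n-\operatorname{rank}(Z_T)$. Test all triples first, and suppose that no cyclic triple violates (3).

If a cyclic set $T$ violates (3), then $\bigcap_{i\in T}N_i\neq\emptyset$. Take a minimal subset of $T$ with the same intersection. Any three of its elements would form a cyclic triple violating (3), so the intersection equals $N_a\cap N_b$ for some $a,b\in T$. Hence a violation exists if and only if, for some $a,b$, the rows $\{i:N_i\supseteq N_a\cap N_b\}$ contain a cyclic set of size at most $|N_a\cap N_b|+2$.

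Cyclic sets of size $m$ are the row sets of chordless cycles of length $2m\ge6$ in the bipartite graph of zero entries. To find a shortest such cycle, enumerate the induced paths on four vertices. For each, delete the two middle vertices and their other neighbors, and join the two ends by a shortest path. All these steps take polynomial time. $\square$

### B.5 Proof of Theorem 3

*Proof.* Fix $R$ and a tree $\mathcal T$ on $R$, and number the vertices $1,\dots,m$ as before Lemma 5. Taking orthogonal complements turns (4) into

$$P_L=\sum_iP_{K_i}-\sum_{\{i,j\}\in\mathcal T}P_{K_i\cap K_j}.\tag{7}$$

Let $\mathcal L_k$ be the space of sums $A_1+\dots+A_k$, where each $A_i$ is symmetric with $\operatorname{col}(A_i)\subseteq K_i$. Set $L_0=\{0\}$ and $\mathcal L_0=\{0\}$. We use two facts about $A\in\mathcal L_k$.

- (F1) If $x\perp L_{k-1}$, then $Ax=A_kx\in K_k$.
- (F2) If $\delta(\mathcal T)=0$ and $\operatorname{col}(A)\subseteq L_{k-1}$, then $A\in\mathcal L_{k-1}$. This is trivial for $k=1$. For $k\geq2$, (6) gives $\operatorname{col}(A_k)\subseteq K_k\cap L_{k-1}\subseteq K_{\pi(k)}$.

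We claim that

$$\text{(7) holds if and only if }\delta(\mathcal T)=0\text{ and }P_L\in\mathcal L_m.\tag{8}$$

If (7) holds, then $P_L\in\mathcal L_m$, and taking traces gives $\delta(\mathcal T)=0$. For the converse, suppose that $P_{L_k}\in\mathcal L_k$ with $k\geq2$. By (F1), $L_k\ominus L_{k-1}\subseteq K_k$. Together with (6), this gives

$$P_{L_k}-P_{L_{k-1}}=P_{K_k}-P_{K_k\cap K_{\pi(k)}}.$$

So $P_{L_{k-1}}\in\mathcal L_k$, and (F2) gives $P_{L_{k-1}}\in\mathcal L_{k-1}$. Descending from $k=m$ and summing proves (7).

**Part 1.** Assume (7), and let $(u_a)$ be an orthonormal system in $\mathcal K_R$ that does not span $L$. Then $A=P_L-\sum_au_au_a^\top$ is a non-zero projection in $\mathcal L_m$. Take the smallest $k$ with $A\in\mathcal L_k$. By (F2), $\operatorname{col}(A)\not\subseteq L_{k-1}$, so $Ax\ne0$ for some $x\perp L_{k-1}$. By (F1), $Ax\in K_k$, and this vector is orthogonal to every $u_a$. The system can therefore be extended until it spans $L$. Thus each $R\in\mathcal U$ has the completion property, and Lemma 2 applies.

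**Part 2.** By Lemma 2, each $R\in\mathcal U$ has the completion property. Since $\dim O_R\ge d-2\ge|R|-2$, Lemma 3 excludes all isolated circuits. Lemma 5 then gives a tree with $\delta(\mathcal T)=0$. Completing the empty system shows that $P_L\in\mathcal L_m$, so (8) gives the tree identity.

For sharpness, let $d\ge3$ and $n=2d-3$. As in Section B.3, take a signal of rank $d$ whose matrix $S^*$ has the zero sets $\{1,2\},\{2,3\},\dots,\{d,1\}$. The only cyclic set is $[d]$, and it satisfies (3). So the decomposition is unique by Theorem 2. However, $\operatorname{rank}(Z_i)=d-2$ and $\operatorname{rank}([Z_i\ Z_j])\ge d-1$ for $i\neq j$. For $R=[d]$, the left side of (4) has trace at most $d(d-2)-(d-1)^2=-1$, so the identity fails for every tree.

**Part 3.** The condition $P_L\in\mathcal L_m$ does not involve the tree. The quantity $\delta(\mathcal T)\geq0$ differs from $\sum_{\{i,j\}\in\mathcal T}\operatorname{rank}([Z_i\ Z_j])$ by a constant. If it vanishes for one tree, it vanishes for every minimum spanning tree, and (8) applies. $\square$
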